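# Estimating Calibration Error under Higher-Order Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected calibration error (ECE) of a classifier is usually estimated by binning. For binary labels, the best known error bound for binning is $O(n^{-1/3})$, and recent work concluded that binning cannot benefit from smoothness beyond Lipschitz continuity. We study $\beta$-Hölder calibration curves with $\beta>1$, under no assumption on the distribution of the predictions. We prove that equal-width bins and equal-mass bins each have worst-case error $\Omega(n^{-1/3})$, whereas their common refinement has error $O(n^{-\beta/(2\beta+1)})$ for $\beta\le2$. The resulting rate $n^{-2/5}$ is optimal among binnings that ignore the labels, and label-dependent bins remove this limit. We then determine the minimax rate over all estimators. With $d+1$ classes it is
$$\Theta\Big(\frac1{\log n}\Big(\frac{\log n}{n}\Big)^{\beta/(2\beta+d)}\Big),$$
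and it can be attained knowing only an upper bound on $\beta$. For every $\beta>1$, the same proof closes the logarithmic gap left by Lepski, Nemirovski and Spokoiny (1999) for estimating the $L_1$ norm of a Hölder function.

## 1 Introduction

When a classifier's output informs a decision, it matters whether that output can be read as a probability. For a label $Y\in\{0,1\}$ and a prediction $V\in[0,1]$, the standard measure of this property is the *expected calibration error*
$$\mathrm{ECE}=\mathbb E\,\big|\mathbb E[Y\mid V]-V\big| .$$
The *calibration curve* $v\mapsto\mathbb E[Y\mid V=v]$ is unknown, so the ECE has to be estimated from $n$ samples.

The usual method sorts the predictions into bins and compares the average label with the average prediction in each bin (Naeini et al., 2015; Guo et al., 2017). Overconfidence and underconfidence can cancel inside a bin, which biases the estimate (Kumar et al., 2019). If the curve is Lipschitz, $B$ bins incur bias $O(1/B)$ and noise $O(\sqrt{B/n})$. Balancing the two gives error $O(n^{-1/3})$ (Futami and Fujisawa, 2024).

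One would hope to do better for smoother curves. Futami and Fujisawa (2024, Appendix D.5) and Fujisawa and Futami (2024, Appendix A.4) examined this possibility and concluded that binning cannot use the extra smoothness. The conclusion is plausible, because a step function with $B$ steps approximates even a straight line only to within order $1/B$. However, it was drawn from an upper bound, which leaves the following question open.

> Q1: *Can a binned estimator beat $n^{-1/3}$ when the calibration curve is smooth?*

We show that it can. A bin loses nothing unless the curve crosses the diagonal inside it, and a smooth curve cannot have many steep crossings.

Binning is only one way to estimate the ECE, so we also ask for the best possible error.

> Q2: *What is the minimax rate for estimating the ECE of a $\beta$-Hölder calibration curve?*

Plugging in a piecewise polynomial least-squares fit gives $O(n^{-\beta/(2\beta+1)})$ by standard arguments (Györfi et al., 2002). However, integrals of absolute values can be estimated faster than the underlying function. Even in the Gaussian white noise model, the bounds of Lepski et al. (1999) for Hölder functions differ by a power of $\log n$. Calibration adds a second difficulty, since the predictions may have atoms or concentrate near the boundary of the simplex. We answer Q2 up to constant factors, for any number of classes and any distribution of the predictions.

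### 1.1 Our Contributions

1. **Upper bounds for binning.**
   - **Breaking $n^{-1/3}$.** The common refinement of equal-width and equal-mass bins has error $O(n^{-\beta/(2\beta+1)})$ for $1<\beta\le2$. Ordinary equal-width bins do equally well when the predictions have a bounded density (Theorem 5.3). The latter result extends to more classes (Theorem 5.6).
   - **All orders of smoothness.** Bins selected using the labels achieve $O(n^{-\beta/(2\beta+1)})$ for all $\beta>1$ simultaneously (Theorem 5.5).
2. **Lower bounds for binning.** Without assumptions on the predictions, equal-width bins and equal-mass bins each have error $\Omega(n^{-1/3})$ (Theorem 4.1). Every binning that ignores the labels has error $\Omega(n^{-2/5})$ (Theorem 4.2). Both bounds hold for affine curves.
3. **The minimax rate.**
   - **Matching bounds.** We determine the rate, including the power of $\log n$, for every $\beta>1$ and every number of classes (Theorems 4.3 and 6.5).
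   - **Adaptation at no cost.** The optimal estimator needs neither the Hölder constant nor the distribution of the predictions, and it needs only an upper bound on $\beta$.
   - **Other functionals.** We obtain the same exact rate for the Bayes error and for the $L_1$ norm in white noise (Corollary 6.6).

## 2 Formulation

There are $d+1$ classes. We observe $n$ independent copies of $(V,Y)\sim P$, where $V$ lies in the probability simplex of $\mathbb R^{d+1}$ and $Y$ is a one-hot label. We identify $V$ with its first $d$ coordinates when it is the argument of a function. The *residual* of class $\ell$ is $r_\ell(v)=\mathbb E[Y_\ell\mid V=v]-v_\ell$, and
$$\mathrm{ECE}(P)=\frac12\sum_{\ell=1}^{d+1}\mathbb E|r_\ell(V)| .$$
In the *binary* setting $d=1$, we write $V,Y,r$ for the first coordinates, so that $\mathrm{ECE}(P)=\mathbb E|r(V)|$.

### 2.1 The Hölder Class and the Risk

**Definition 2.1 (Hölder Class).** Let $\beta>1$ and $L>0$. A function $g:[0,1]^d\to[-1,1]$ belongs to $\Sigma_d(\beta,L)$ if it is $\lceil\beta\rceil-1$ times continuously differentiable and
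$$|g(y)-g_x(y)|\le L\|y-x\|_\infty^\beta\qquad\text{for all }x,y,$$
where $g_x$ is the Taylor polynomial of degree $\lceil\beta\rceil-1$ at $x$.

After a constant-factor change of $L$, this class contains the usual Hölder ball, and our hard instances lie in that ball. Each $g_x$ is bounded by $1+L$ on the cube, so its coefficients are $O(1+L)$. Hence $g$ is $O(1+L)$-Lipschitz, and $\Sigma_d(\beta,L)\subseteq\Sigma_d(2,O(1+L))$ when $\beta>2$.

**Definition 2.2 (The Hölder Family).** The family $\mathcal F_d(\beta,L)$ consists of all $P$ for which each residual agrees almost surely with a member of $\Sigma_d(\beta,L)$. The law of $V$ is unrestricted.

**Definition 2.3 (Risk).** The *risk* of an estimator $\hat E$ is $\mathbb E|\hat E-\mathrm{ECE}(P)|$. The *minimax risk* of a family is the infimum over estimators of the worst-case risk on that family.

Throughout, $n\to\infty$ with all other parameters fixed. We write
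$$\rho_n=\frac{L^{d/(2\beta+d)}}{\log n}\Big(\frac{\log n}{n}\Big)^{\beta/(2\beta+d)} .$$

### 2.2 Binned Estimators

In the binary setting, sort the sample so that $V_1\le\dots\le V_n$, breaking ties by the original order. Put $Z_i=Y_i-V_i$ and $r_i=r(V_i)$.

**Definition 2.4 (Binning).** A *binning* $\mathcal I$ is a partition of $\{1,\dots,n\}$ into runs of consecutive indices, called *bins*. Its estimate is
$$\hat E(\mathcal I)=\frac1n\sum_{I\in\mathcal I}\Big|\sum_{i\in I}Z_i\Big| .$$
A binning is *label-blind* if it depends only on $V_1,\dots,V_n$ and independent randomness.

The *equal-width* binning groups the predictions according to $B$ intervals of length $1/B$. The *equal-mass* binning uses $B\le n$ runs whose sizes differ by at most one. The *hybrid* binning is the common refinement of these two.

We measure the *cancellation* and the *noise* of a binning by
$$\Gamma=\frac1n\sum_{I\in\mathcal I}\Big(\sum_{i\in I}|r_i|-\Big|\sum_{i\in I}r_i\Big|\Big),\qquad S=\frac1n\sum_{I\in\mathcal I}\sqrt{|I|}\le\sqrt{|\mathcal I|/n}.$$

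**Lemma 2.5 (Risk Decomposition).** For a label-blind binning, $|\mathrm{Risk}-\mathbb E\Gamma|\le\mathbb ES$. If $r=0$ and $V\in[\frac14,\frac34]$, then also $\mathrm{Risk}\ge\mathbb ES/7$.

The proof is in Appendix A.

## 3 Related Work

**Binning.** Kumar et al. (2019) showed that binning can underestimate the calibration error. The closest results to ours are the $O(n^{-1/3})$ bounds of Futami and Fujisawa (2024) and Fujisawa and Futami (2024). Lee et al. (2023) use bins to *test* calibration optimally under Hölder smoothness. A test can afford to lose a constant fraction of the signal, whereas an estimator cannot. Sun et al. (2024) construct confidence intervals for the $\ell_2$ calibration error when $\beta\le1$.

**Other estimators and measures.** The kernel estimator of Zhang et al. (2020) exploits smoothness when the predictions also have a smooth density. Błasiok et al. (2023) study alternative calibration measures that can be estimated without smoothness. Ciosek et al. (2026) study second-order calibration for predictors that are perturbed to make the calibration function analytic.

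**Non-smooth functionals.** Lepski et al. (1999) estimate the $L_1$ norm of a Hölder function in white noise with error $O((n\log n)^{-\beta/(2\beta+1)})$. Their lower bound is smaller by a power of $\log n$. Han et al. (2020) show that this upper rate is exact over Besov balls with a finite integrability index, which excludes Hölder balls. We show that Hölder balls admit a faster rate. We use the polynomial approximation and moment matching methods of these papers and of Cai and Low (2011).

**Techniques.** Our bound on the slopes at crossings (Lemma 5.4) extends to $1<\beta\le2$ the "conservation of energy" lemma that Jia et al. (2023) proved for $\beta=2$ in non-stationary bandits. Section 6 uses barycentric spanners (Awerbuch and Kleinberg, 2008), products of independent estimates (see, e.g., Koltchinskii and Li, 2023), and a variant of the method of Lepski (1990). It truncates products across resolutions as in sparse grids (Smolyak, 1963) and multi-index Monte Carlo (Haji-Ali et al., 2016). Kerkyacharian and Picard (1996) use a related truncation for cubic functionals. In our setting the number of factors grows with $n$.

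## 4 Lower Bounds

### 4.1 The Limits of Binning

An affine residual belongs to $\Sigma_1(\beta,L)$ for all $\beta>1$ and $L>0$. The next two bounds therefore hold at every order of smoothness.

**Theorem 4.1 (Standard Binnings).** For either the equal-width or the equal-mass binning, and any choice of $B=B(n)$, there is an instance with an affine residual and an absolutely continuous $V$ on which the risk is $\Omega(n^{-1/3})$.

The two schemes fail for different reasons. An equal-width bin can hold all the mass, and an equal-mass bin can span the whole interval. Avoiding both failures helps, but only up to the following limit.

**Theorem 4.2 (Label-blind Binnings).** Let $V$ be uniform on $[\frac14,\frac34]$. Every label-blind binning has risk $\Omega(n^{-2/5})$ for some affine residual.

A bin that contains a steep crossing has cancellation of order its mass times its width, and a label-blind rule cannot locate the crossing. Both theorems are proved in Appendix A.

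### 4.2 The Main Lower Bound

**Theorem 4.3 (Minimax Lower Bound).** There is $c=c(d,\beta)>0$ such that, for all large $n$, the minimax risk of $\mathcal F_d(\beta,L)$ is at least $c\rho_n$.

The proof follows the standard moment matching approach. We place bumps of width $h\asymp(\log n/(L^2n))^{1/(2\beta+d)}$ and height at most $A\asymp Lh^\beta$ on a grid. The heights are drawn from one of two priors that share $\Theta(\log n)$ moments. The data cannot distinguish the priors, yet the ECE differs by $\Omega(A/\log n)$ between them. Details are in Appendix B.

## 5 Upper Bounds for Binning

### 5.1 An $n^{-2/5}$ Upper Bound

We begin with the binary setting. The *width* of a bin is the difference between its largest and smallest prediction.

**Definition 5.1 (Balanced Binning).** For $\kappa,B\ge1$, a binning is *$(\kappa,B)$-balanced* if it has at most $\kappa B$ bins, each with at most $\kappa n/B$ points and width at most $\kappa/B$.

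**Proposition 5.2 (Generic Upper Bound, $\beta\le2$).** If $1<\beta\le2$ and $r\in\Sigma_1(\beta,L)$, then every $(\kappa,B)$-balanced binning has
$$\Gamma\le4\kappa^4(L+1)B^{-\beta}.$$

The hybrid binning is always $(2,B)$-balanced. Balancing its cancellation against its noise answers Q1.

**Theorem 5.3 (Upper Bound, $\beta\le2$).** Let $1<\beta\le2$ and $B=\lceil n^{1/(2\beta+1)}\rceil$. On $\mathcal F_1(\beta,L)$, the risk is $O(n^{-\beta/(2\beta+1)})$ for

1. the hybrid binning, under any law of $V$;
2. the equal-width binning, if $V$ has a density at most $c_0$;
3. the equal-mass binning, if $V$ is supported on an interval where its density is at least $c_0>0$.

Together with Theorem 4.2, this shows that $n^{-2/5}$ is the optimal rate for label-blind binning at every $\beta\ge2$.

Call a bin *crossing* if it contains both a positive and a negative $r_i$. Only crossing bins contribute to $\Gamma$, and the contribution of each is controlled by the slope of $r$ at a zero. Every bin may be crossing, but the slopes cannot all be large.

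**Lemma 5.4 (Key Lemma: Slopes at Crossings).** Let $1<\beta\le2$, and let $z_1<\dots<z_q$ be zeros of $g\in\Sigma_1(\beta,L)$. Then $|g'|\le L+4$ everywhere, and
$$\sum_{j=1}^q|g'(z_j)|\le2Lq^{2-\beta}+L+4 .$$

Following Jia et al. (2023), we charge the slope at each zero to the interval that the derivative needs in order to return to zero. These intervals are disjoint. All proofs for this section are in Appendix C.

### 5.2 Label-dependent Bins

To pass $n^{-2/5}$, the bin boundaries must follow the crossings. Because cancellation only lowers the estimate, we can find such boundaries by penalized maximization. For a sufficiently large absolute constant $C_1$, let
$$\hat E^*=\max_{\mathcal I}\Big\{\hat E(\mathcal I)-C_1\sqrt{|\mathcal I|/n}\Big\}.$$
This is an instance of structural risk minimization, and it can be computed by dynamic programming.

**Theorem 5.5 (Upper Bound, All $\beta$).** For every $\beta>1$ and $L>0$, the risk of $\hat E^*$ on $\mathcal F_1(\beta,L)$ is $O(n^{-\beta/(2\beta+1)})$.

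### 5.3 More Classes

Partition $[0,1]^d$ into $M^d$ equal cubes $Q$. The equal-width estimator is
$$\frac1{2n}\sum_{\ell}\sum_Q\Big|\sum_{i:V_i\in Q}(Y_{i\ell}-V_{i\ell})\Big| .$$

**Theorem 5.6 (Equal-width Bins, $d\ge1$).** Let $1<\beta\le2$, and suppose that the first $d$ coordinates of $V$ have a density at most $c_0$. With $M=\lceil n^{1/(2\beta+d)}\rceil$, the risk on $\mathcal F_d(\beta,L)$ is $O(n^{-\beta/(2\beta+d)})$.

## 6 The Minimax Rate

We condition on the predictions and treat one class at a time. This gives the following *fixed-design problem*. The points $x_1,\dots,x_n\in[0,1]^d$ are arbitrary. The observations $Z_i$ are independent, with mean $g(x_i)$ and variance at most $1$, where $g\in\Sigma_d(\beta,L)$. The target is
$$F=\frac1n\sum_{i=1}^n|g(x_i)| .$$

The estimator knows an upper bound $\bar\beta\ge\beta$. Let $m$ be the dimension of the space $\mathcal P$ of $d$-variate polynomials of degree less than $\bar\beta$. Set
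$$G=2m4^d,\qquad\varepsilon=\frac1{8\bar\beta+4d},\qquad K=\Big\lfloor\frac{\varepsilon\log n}{4\log G}\Big\rfloor,\qquad J=4K .$$
Thus $K=\Theta(\log n)$ and $G^J\le n^\varepsilon$.

### 6.1 Local Estimates under an Arbitrary Design

Local polynomial weights can be large when the design is irregular. We avoid this by repeatedly removing barycentric spanners.

**Lemma 6.1 (Layers).** Every set of indices can be partitioned into *layers* $\Lambda_1,\Lambda_2,\dots$, each of size at most $m$, with the following property. If $i\in\Lambda_t$ and $s\le t$, there are weights $w_j\in[-1,1]$ such that $p(x_i)=\sum_{j\in\Lambda_s}w_jp(x_j)$ for all $p\in\mathcal P$.

We call $t$ the *depth* of $i$. Each of the first $t$ layers gives a *probe* $W=\sum_{j\in\Lambda_s}w_jZ_j$ for $g(x_i)$. If the points lie in a cube of side $b$, then taking $p=g_{x_i}$ shows that
$$|\mathbb EW-g(x_i)|\le mLb^\beta,\qquad\operatorname{Var}W\le m. \tag{1}$$

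### 6.2 The Multi-Resolution Estimator

Suppose that we know $g(x_i)$ to within $a$. On this range, a polynomial of degree $K$ approximates the absolute value to within $O(a/K)$, and its monomials can be estimated by products of independent estimates. The obstacle is the smoothing bias of each factor, which is of order $a$. Shrinking the bandwidth of all factors enough to remove it would make the products too noisy.

We therefore give each factor its own bandwidth, and bound the *total* number of refinements in a product by $J$. This makes the bias of a product exponentially small in $K$, while its noise grows only by a small power of $n$.

**Algorithm 1** (bandwidth $h=2^{-t}$, with $B=h^{-d}\le n$).

1. **Blocks.** Partition $[0,1]^d$ into $B$ cubes of side $h$. Split the indices in each cube into as few *blocks* of size at most $\lceil n/B\rceil$ as possible. There are at most $2B$ blocks.
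2. **Depths.** For each level $k=0,\dots,J$, split each block into *groups* using the grid of side $4^{-k}h$. Apply Lemma 6.1 to each group, and let $\mathrm{depth}_k(i)$ be the depth of $i$. Put
$$N_i=\min_{0\le k\le J}G^k\,\mathrm{depth}_k(i),\qquad a_i=80m\sqrt{K/N_i}.$$
If $N_i<10KG^J$, set $T_i=0$. For each other index $i$, perform steps 3–5.
3. **Batches.** For $k=J,J-1,\dots,0$, let $q_k=\lfloor N_iG^{-k}/(10K)\rfloor$. Select $5Kq_k$ of the first $\mathrm{depth}_k(i)$ layers of the level-$k$ group of $i$, disjoint from the layers already selected for $i$. Average their probes in batches of size $q_k$ to obtain $R_{1k},\dots,R_{5K,k}$.
4. **Pilot.** Let $\tilde g$ be a median of $R_{K+1,0},\dots,R_{5K,0}$. Let $\Pi(w)=\sum_{s=0}^K\alpha_sw^s$ be the best uniform approximation on $[-1,1]$ of
$$\psi(w)=|\tilde g/a_i+w|-|\tilde g/a_i| .$$
5. **Products.** For $j\le K$, put $D_{j0}=(R_{j0}-\tilde g)/a_i$ and $D_{jk}=(R_{jk}-R_{j,k-1})/a_i$ for $1\le k\le J$. With $U_0=1$, define
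$$U_s=\sum_{\substack{k_1,\dots,k_s\ge0\\k_1+\dots+k_s\le J}}\ \prod_{j=1}^sD_{jk_j},\qquad T_i=|\tilde g|+a_i\sum_{s=0}^K\alpha_sU_s .$$
6. **Output** $\hat F_h=\frac1n\sum_iT_i$.

Appendix D verifies that step 3 is always possible. Call $h$ *admissible* if $Lh^\beta\le\sqrt{KB/n}$.

**Lemma 6.2 (Key Lemma: Pointwise Bias and Noise).** If $h$ is admissible and $N_i\ge10KG^J$, then
$$\big|\mathbb ET_i-|g(x_i)|\big|\le\frac{7a_i}K,\qquad\sqrt{\operatorname{Var}T_i}\le10a_iG^J .$$

Averaging over the independent blocks reduces the noise.

**Proposition 6.3 (Generic Upper Bound).** If $h$ is admissible, then
$$|\mathbb E\hat F_h-F|\le2240\,m^{3/2}\sqrt{\frac B{nK}}+\frac{40mKG^JB}n,\qquad\sqrt{\operatorname{Var}\hat F_h}\le2400\,m^{3/2}G^J\sqrt{\frac Kn}.$$

### 6.3 Choosing the Bandwidth

**Definition 6.4 (Adaptive Estimator).** Let $\bar t$ be the largest integer with $2^{\bar td}\le n^{(d+1)/(d+2)}$, and put $\lambda_t=2500\,m^{3/2}\sqrt{2^{td}/(nK)}$. Set $\theta_{\bar t}=\hat F_{2^{-\bar t}}$. For $t=\bar t-1,\dots,0$, let $\theta_t$ be the point of $[\theta_{t+1}-\lambda_{t+1},\theta_{t+1}+\lambda_{t+1}]$ closest to $\hat F_{2^{-t}}$. The estimator is $\hat F=\theta_0$.

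**Theorem 6.5 (Optimal Upper Bound).** There is $C=C(d,\bar\beta)$ with the following property. For all $\beta\in(1,\bar\beta]$, all $L>0$ and all large $n$,
$$\mathbb E|\hat F-F|\le C\rho_n$$
uniformly over designs and over $g\in\Sigma_d(\beta,L)$. Consequently, the minimax risk of $\mathcal F_d(\beta,L)$ is $\Theta(\rho_n)$.

**Corollary 6.6 (Other Functionals).** For $\beta>1$, the minimax risk is also $\Theta(\rho_n)$ for estimating

1. the Bayes error $\mathbb E\min\{\eta(X),1-\eta(X)\}$ from $n$ labeled samples, where $\eta(x)=\mathbb P(Y=1\mid X=x)$, $\eta-\frac12\in\Sigma_d(\beta,L)$, and the law of $X$ is arbitrary;
2. the norm $\int_0^1|g|$ from the observation $dX(x)=g(x)\,dx+n^{-1/2}dW(x)$, where $g\in\Sigma_1(\beta,L)$ and $W$ is a Brownian motion.

The second statement improves the upper bound of Lepski et al. (1999) by the factor $(\log n)^{1/(2\beta+1)}$. All proofs for this section are in Appendix D.

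## 7 Conclusions and Future Directions

Binning can exploit smoothness, to an extent that depends on how the bins are chosen. For binary labels and $\beta\ge2$, the two standard schemes have worst-case rate $n^{-1/3}$, the best label-blind scheme has rate $n^{-2/5}$, and label-dependent bins attain $n^{-\beta/(2\beta+1)}$. The minimax rate $\rho_n$ is faster by a further power of $\log n$.

The hybrid binning is a small change to current practice. The minimax estimator, in contrast, has very large constants, and a practical version would be of interest. We also leave open the best rate for label-blind binning with more than two classes and no density assumption.

## References

- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.
- J. Błasiok, P. Gopalan, L. Hu and P. Nakkiran. A unifying theory of distance from calibration. *STOC*, 2023.
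- T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.
- E. W. Cheney. *Introduction to Approximation Theory*. McGraw-Hill, 1966.
- K. Ciosek, B. Rafiee, S. Ghiassian and N. Felicioni. The minimax rate of perturbed second-order calibration. arXiv:2605.07808, 2026.
- M. Fujisawa and F. Futami. PAC-Bayes analysis for recalibration in classification. arXiv:2406.06227, 2024.
- F. Futami and M. Fujisawa. Information-theoretic generalization analysis for expected calibration error. arXiv:2405.15709, 2024.
- C. Guo, G. Pleiss, Y. Sun and K. Weinberger. On calibration of modern neural networks. *ICML*, 2017.
- L. Györfi, M. Kohler, A. Krzyżak and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.
- A.-L. Haji-Ali, F. Nobile and R. Tempone. Multi-index Monte Carlo: when sparsity meets sampling. *Numer. Math.*, 2016.
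- Y. Han, J. Jiao and R. Mukherjee. On estimation of $L_r$-norms in Gaussian white noise models. *Probab. Theory Relat. Fields*, 2020.
- S. Jia, Q. Xie, N. Kallus and P. Frazier. Smooth non-stationary bandits. arXiv:2301.12366, 2023.
- G. Kerkyacharian and D. Picard. Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.*, 1996.
- V. Koltchinskii and M. Li. Functional estimation in high-dimensional and infinite-dimensional models. Preprint, 2023.
- A. Kumar, P. Liang and T. Ma. Verified uncertainty calibration. *NeurIPS*, 2019.
- D. Lee, X. Huang, H. Hassani and E. Dobriban. T-Cal: An optimal test for the calibration of predictive models. *JMLR*, 2023.
- O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 1990.
- O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields*, 1999.
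- M. P. Naeini, G. Cooper and M. Hauskrecht. Obtaining well calibrated probabilities using Bayesian binning. *AAAI*, 2015.
- S. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Dokl. Akad. Nauk SSSR*, 1963.
- Y. Sun, P. Chaudhari, I. Barnett and E. Dobriban. A confidence interval for the $\ell_2$ expected calibration error. arXiv:2408.08998, 2024.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- J. Zhang, B. Kailkhura and T. Y.-J. Han. Mix-n-Match: Ensemble and compositional methods for uncertainty calibration in deep learning. *ICML*, 2020.

## Appendix A: Proofs of the Lower Bounds for Binning

**Proof of Lemma 2.5.** Write
$$\hat E(\mathcal I)-\mathrm{ECE}+\Gamma=\Big(\hat E(\mathcal I)-\frac1n\sum_I\Big|\sum_{i\in I}r_i\Big|\Big)+\Big(\frac1n\sum_i|r_i|-\mathrm{ECE}\Big).$$
Given the predictions and the binning, the $Z_i$ are independent with means $r_i$ and variances at most $1/4$. The first term therefore has expected absolute value at most $\mathbb ES/2$. The second has expected absolute value at most $1/(2\sqrt n)\le\mathbb ES/2$. This proves the first claim.

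For the second claim, keep the same conditioning. The sum $X=\sum_{i\in I}Z_i$ is centered and has variance $\sigma^2\ge3|I|/16$. Since $|Z_i|\le1$, we have $\mathbb EX^4\le3\sigma^4+\sigma^2\le9\sigma^4$. Hölder's inequality gives
$$\mathbb E|X|\ge\sigma^3/(\mathbb EX^4)^{1/2}\ge\sigma/3\ge\sqrt{|I|}/7 .$$
Sum over the bins, and note that the ECE is zero. $\square$

**Proof of Theorem 4.1.** Suppose first that $B\ge n^{1/3}$. Take $r=0$ and $V$ uniform on $[\frac14,\frac34]$. Let $N$ be the size of the bin that contains a uniformly random sample point. Under either scheme, $\mathbb EN\le1+2n/B\le3n^{2/3}$. By Jensen's inequality, $\mathbb ES=\mathbb EN^{-1/2}\ge n^{-1/3}/\sqrt3$, and Lemma 2.5 applies.

Now suppose that $B<n^{1/3}$.

*Equal width.* Let $V$ be uniform on $[0,1/B)$ and $r(v)=\frac1{2B}-v$. The ECE is $1/(4B)$. There is a single bin and $\mathbb E[Y-V]=0$, so $\mathbb E\hat E(\mathcal I)\le n^{-1/2}$. The risk is at least $n^{-1/3}/4-n^{-1/2}$.

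*Equal mass.* Let $V$ be uniform on $[0,n^{-2}]$ with probability $1/(2B)$, and uniform on $[1-n^{-2},1]$ otherwise. Let $r(v)=1-2v$, so the ECE is at least $1-2n^{-2}$. By Chebyshev's inequality and a union bound, the following hold with probability at least $1-(8B+1)/n$:

- the left interval contains between $n/(4B)$ and $3n/(4B)$ points;
- all left points have label $1$, and all right points have label $0$.

For large $n$, the first bin then contains at least $n/(5B)$ values $Z_i$ of each sign. Hence $\hat E(\mathcal I)\le1-1/(5B)$, and the risk is $\Omega(n^{-1/3})$. $\square$

**Proof of Theorem 4.2.** The joint law of the predictions and the binning does not depend on $r$. If $\mathbb ES\ge n^{-2/5}/20$, take $r=0$ and apply Lemma 2.5.

Otherwise, Markov's inequality and the Dvoretzky–Kiefer–Wolfowitz inequality show that, for large $n$, with probability at least $1/3$,
$$S\le n^{-2/5}/10\qquad\text{and}\qquad\max_i\Big|V_i-\frac14-\frac i{2n}\Big|\le n^{-0.45}. \tag{2}$$
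Assume (2), and put $p_I=|I|/n$. Hölder's inequality gives
$$1=\sum_Ip_I\le\Big(\sum_Ip_I^{1/2}\Big)^{4/5}\Big(\sum_Ip_I^3\Big)^{1/5}.$$
Since $\sum_Ip_I^{1/2}=S\sqrt n$, we obtain $\sum_Ip_I^3\ge10^4n^{-2/5}$. Bins with $p_I<n^{-1/3}$ contribute at most $n^{-2/3}$ to this sum.

Draw $z$ uniformly from $[\frac14,\frac34]$ and let $r(v)=z-v$. Consider a bin $I=\{i_0+1,\dots,i_0+|I|\}$ with $p_I\ge n^{-1/3}$. With probability $p_I/5$, the point $z$ lies in the middle fifth of
$$\Big[\frac14+\frac{i_0}{2n},\ \frac14+\frac{i_0+|I|}{2n}\Big].$$
In that case, (2) shows that the first $\lfloor|I|/5\rfloor$ residuals of the bin are at least $p_I/10-n^{-0.45}$. Likewise, the last $\lfloor|I|/5\rfloor$ are at most the negative of this number. For large $n$, the bin thus contributes at least $p_I^2/40$ to $\Gamma$.

Averaging over $z$ and the sample gives $\mathbb E\Gamma\ge(10^4n^{-2/5}-n^{-2/3})/600$. By Lemma 2.5, some $z$ has risk at least $n^{-2/5}$. $\square$

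## Appendix B: Proof of Theorem 4.3

We use Lemma 1 of Cai and Low (2011), together with Bernstein's theorem on approximating $|x|$, which is quoted there. These give an absolute constant $c_1>0$ with the following property. For every even $k\ge2$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $k$ and
$$\int|x|\,d\nu_1-\int|x|\,d\nu_0\ge c_1/k .$$
We take $k=2\lceil2\log n\rceil$.

**The instances.** Let the first $d$ coordinates of $V$ be uniform on $[\frac1{4d},\frac1{2d}]^d$. The last coordinate is then at least $1/2$. Split this cube into $B=M^d$ cubes $Q$ of side $h=1/(4dM)$, with lower corners $x_Q$. Fix a nonzero smooth function $\varphi:\mathbb R^d\to[0,1]$ with compact support in $(0,1)^d$. For $\omega\in[-1,1]^B$, define
$$g_\omega(x)=A\sum_Q\omega_Q\,\varphi\Big(\frac{x-x_Q}h\Big),\qquad A=c_2Lh^\beta .$$
The derivatives of order $j$ are $O(Ah^{-j})$. Interpolating between $j=\lceil\beta\rceil-1$ and $j=\lceil\beta\rceil$ shows that $g_\omega\in\Sigma_d(\beta,L)$, provided that $c_2=c_2(d,\beta)$ is small and $A\le1$.

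Let $M$ be the smallest integer for which $\tau:=6dnA^2/B\le k/e^2$. For large $n$, we have $A\asymp\rho_n\log n$ and $A\le1/(4d)$, and $B\le n$ grows polynomially in $n$.

Given $V=v$, let classes $1$ and $d+1$ have probabilities $v_1+g_\omega(v)$ and $v_{d+1}-g_\omega(v)$. Let every other class $\ell$ have probability $v_\ell$. This instance belongs to $\mathcal F_d(\beta,L)$, and
$$\mathrm{ECE}=\frac{A\|\varphi\|_1}B\sum_Q|\omega_Q| .$$
Under prior $b\in\{0,1\}$, draw the $\omega_Q$ independently from $\nu_b$. The prior means $\mu_b$ of the ECE satisfy $\mu_1-\mu_0\ge c_1A\|\varphi\|_1/k$. Its prior standard deviations are at most $A/\sqrt B$.

**Indistinguishability.** Take the instance $\omega=0$ as the reference measure. A sample with $V_i\in Q$ has likelihood ratio $1+\omega_Q\xi_i$, where
$$\xi_i=A\varphi\Big(\frac{V_i-x_Q}h\Big)\Big(\frac{Y_{i1}}{V_{i1}}-\frac{Y_{i,d+1}}{V_{i,d+1}}\Big).$$
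Given the predictions, the $\xi_i$ are independent and centered, with second moments at most $A^2(4d+2)\le6dA^2$.

The mixture likelihood ratio of cube $Q$ is $H_Q^b=\int\prod_{i:V_i\in Q}(1+w\xi_i)\,d\nu_b(w)$. Expand the product over subsets of indices. In $H_Q^1-H_Q^0$, subsets of size at most $k$ cancel. The remaining terms are orthogonal and have coefficients of absolute value at most $2$. A given set of $s$ samples lies in $Q$ with probability $B^{-s}$, so
$$\mathbb E(H_Q^1-H_Q^0)^2\le4\sum_{s>k}\binom ns\Big(\frac{6dA^2}B\Big)^s\le4\sum_{s>k}\frac{\tau^s}{s!}\le4\sum_{s>k}e^{-s}\le4e^{-k}. \tag{3}$$
Given the predictions, the cubes are independent under each mixture. The total variation distance between the mixtures is therefore at most $\frac12\sum_Q\mathbb E|H_Q^1-H_Q^0|\le Be^{-k/2}\le1/n$.

**Conclusion.** Every estimator satisfies
$$\mathbb E_0|\hat E-\mu_0|+\mathbb E_1|\hat E-\mu_1|\ge(\mu_1-\mu_0)(1-1/n),$$
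where $\mathbb E_b$ denotes expectation under mixture $b$. Its worst-case risk is thus at least $\frac12(\mu_1-\mu_0)(1-1/n)-A/\sqrt B=\Omega(\rho_n)$. $\square$

## Appendix C: Proofs of the Upper Bounds for Binning

**Proof of Lemma 5.4.** For any $x$, choose $y\in[0,1]$ with $|y-x|=1/2$. The Taylor bound gives $|g'(x)|/2\le2+L2^{-\beta}$, so $|g'(x)|\le L+4$. For arbitrary $x$ and $y$, adding the Taylor bounds at the two points gives
$$|g'(x)-g'(y)|\le2L|x-y|^{\beta-1}. \tag{4}$$
For $j<q$, Rolle's theorem provides a zero of $g'$ in $(z_j,z_{j+1})$. Hence $|g'(z_j)|\le2L(z_{j+1}-z_j)^{\beta-1}$. The gaps sum to at most $1$, so by concavity these terms sum to at most $2Lq^{2-\beta}$. The last zero contributes at most $L+4$. $\square$

**Proof of Proposition 5.2.** In each crossing bin $I$, choose a zero $z_I$ of $r$ strictly between the smallest and largest predictions. These zeros are distinct. For $i\in I$,
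$$|r_i|\le\frac\kappa B|r'(z_I)|+L\Big(\frac\kappa B\Big)^\beta .$$
Each bin holds at most a fraction $\kappa/B$ of the sample. By Lemma 5.4,
$$\Gamma\le\frac{\kappa^2}{B^2}\big(2L(\kappa B)^{2-\beta}+L+4\big)+\kappa^2L\Big(\frac\kappa B\Big)^\beta\le4\kappa^4(L+1)B^{-\beta}.\qquad\square$$

**Proof of Theorem 5.3.** In all three cases, $S\le\sqrt{2B/n}$ and $\Gamma\le1$. By Lemma 2.5 and Proposition 5.2, it suffices to show that the binning is $(O(1),B)$-balanced except with probability $O(B)e^{-\Omega(n/B)}$.

The hybrid binning is always $(2,B)$-balanced.

In case 2, the Chernoff bound shows that a given bin has more than $2c_0n/B$ points with probability at most $e^{-c_0n/(3B)}$.

In case 3, cut the line into cells of length $4/(c_0B)$. A cell inside the support has expected count at least $4n/B$. It therefore holds more than $2n/B$ points, except with probability $e^{-n/(2B)}$. A bin of width greater than $8/(c_0B)$ would contain all the points of such a cell, but a bin has at most $2n/B$ points. $\square$

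**Proof of Theorem 5.5.** Let $F=\frac1n\sum_i|r_i|$. Since $\mathbb E|F-\mathrm{ECE}|\le n^{-1/2}$, we may condition on the predictions and compare $\hat E^*$ with $F$.

Let $\mathcal S_B$ be the set of sign vectors with at most $B$ runs, and put
$$W_B=\max_{s\in\mathcal S_B}\frac1n\sum_is_i(Z_i-r_i).$$
The class $\mathcal S_B$ has VC dimension at most $B$. Dudley's bound for VC classes (Vershynin, 2018, Chapter 8) gives $\mathbb EW_B\le C_0\sqrt{B/n}$ for an absolute constant $C_0$. McDiarmid's inequality gives $\mathbb P(W_B>\mathbb EW_B+x)\le e^{-2nx^2}$.

Take $C_1\ge C_0+1$. Since $\hat E(\mathcal I)\le F+W_{|\mathcal I|}$,
$$\mathbb E(\hat E^*-F)_+\le\sum_{B\ge1}e^{-2B}\int_0^\infty e^{-2nx^2}dx\le n^{-1/2}.$$

For the other direction, split $[0,1]$ into $M$ equal intervals. On each, replace $r$ by its Taylor polynomial at the left endpoint. Let $s_i$ be the sign of this approximation at $V_i$, counting zero as positive. Then $s$ has at most $2\lceil\beta\rceil M$ runs, and $s_ir_i\ge|r_i|-2LM^{-\beta}$. Using these runs as bins gives
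$$\mathbb E(F-\hat E^*)_+\le2LM^{-\beta}+C_1\sqrt{2\lceil\beta\rceil M/n}+n^{-1/2}.$$
Choose $M=\lceil n^{1/(2\beta+1)}\rceil$. $\square$

**Proof of Theorem 5.6.** Fix a class with residual $g$, and put $h=1/M$. Its binned sum differs from $\sum_Q|\mathbb E[g(V)\mathbf 1\{V\in Q\}]|$ by at most $\sum_Q\sqrt{\mathbb P(V\in Q)/n}\le\sqrt{M^d/n}$ in expectation.

Cancellation occurs only in cubes where $g$ vanishes somewhere. For such a cube, let $y_Q$ be its center and $\gamma_Q=\|\nabla g(y_Q)\|_\infty$. The Taylor bound gives
$$|g(y_Q)|\le dh\gamma_Q/2+Lh^\beta,\qquad\sup_Q|g|\le dh\gamma_Q+2Lh^\beta .$$
The total cancellation is thus at most $c_0dh^{d+1}\sum_Q\gamma_Q+2c_0Lh^\beta$, where the sum is over these cubes. We show that $\sum_Q\gamma_Q=O(M^{d+1-\beta})$, which makes the cancellation $O(h^\beta)$.

Cubes with $\gamma_Q<8dLh^{\beta-1}$ contribute $O(M^{d+1-\beta})$. The restriction of $g$ to an axis-parallel line lies in $\Sigma_1(\beta,L)$, so $\gamma_Q\le L+4$. Cubes whose centers are within $dh$ of the boundary therefore contribute $O(M^{d-1})$.

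For each remaining cube, choose $j$ with $|\partial_jg(y_Q)|=\gamma_Q$. Since $dh\gamma_Q/2>Lh^\beta+L(dh)^\beta$, the values $g(y_Q\pm dhe_j)$ have opposite signs. So $g$ has a zero on the segment between these two points. By (4), $|\partial_jg|\ge\gamma_Q/2$ at that zero.

There are $dM^{d-1}$ axis-parallel lines through the centers. Each receives at most $M$ such zeros, and each zero serves at most $2d+1$ cubes. Lemma 5.4 bounds the contribution of each line by $O(M^{2-\beta})$, as required. $\square$

## Appendix D: Proof of the Optimal Upper Bound

### D.1 Preliminaries

**Proof of Lemma 6.1.** Let $\phi(x)\in\mathbb R^m$ list the monomials in $\mathcal P$. Among the vectors $\phi(x_i)$, choose a basis of their span that has the largest volume. By Cramer's rule, every $\phi(x_i)$ is a combination of this basis with coefficients in $[-1,1]$. Let $\Lambda_1$ be the indices of the basis. Remove them and repeat. An index in $\Lambda_t$ is still present when $\Lambda_s$ is chosen, for every $s\le t$. $\square$

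**Lemma D.1 (Few Shallow Points).** In each block $\mathcal A$ and for every $s>0$, at most $2ms$ indices have $N_i\le s$. Moreover,
$$\sum_{i\in\mathcal A}N_i^{-1/2}\le\sqrt{8m|\mathcal A|}\qquad\text{and}\qquad N_i\le2n/B .$$

*Proof.* A block has at most $4^{kd}$ groups at level $k$. Each has at most $msG^{-k}$ indices of depth at most $sG^{-k}$. Summing over $k$ gives the first claim, since $4^d/G\le1/2$. The $j$-th smallest $N_i$ in the block is therefore at least $j/(2m)$, which gives the second. Finally, $N_i\le\mathrm{depth}_0(i)\le\lceil n/B\rceil$. $\square$

**Lemma D.2 (Feasibility).** Step 3 of Algorithm 1 can always be carried out. For a fixed $i$, all the resulting $R_{jk}$ are independent.

*Proof.* Level $k$ offers at least $N_iG^{-k}$ disjoint layers, and we need at most $N_iG^{-k}/2$ of them. The finer levels have used at most
$$\frac{mN_i}2\sum_{k'>k}G^{-k'}\le\frac{N_iG^{-k}}2$$
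indices, and each used index rules out at most one layer. So enough layers remain. The selection depends only on the design, and different batches use disjoint observations. $\square$

**Lemma D.3 (The Polynomial).** We have $|\Pi-\psi|\le2/K$ on $[-1,1]$, and $\sum_s|\alpha_s|\le6\cdot3^K$.

*Proof.* The function $\psi$ is $1$-Lipschitz. Jackson's theorem (Cheney, 1966, Chapter 4) bounds its best approximation error in degree $K$ by $\pi/(2K+2)\le2/K$.

Since $|\psi|\le1$ on $[-1,1]$, comparison with the zero polynomial gives $|\Pi|\le2$ there. The Chebyshev coefficients of $\Pi$ are therefore at most $4$ in absolute value. By the three-term recurrence, the monomial coefficients of the $j$-th Chebyshev polynomial have absolute sum at most $3^j$. Summing over $j\le K$ gives the claim. $\square$

### D.2 Proof of Lemma 6.2

Write $a=a_i$, $\mu=g(x_i)$ and $u=(\mu-\tilde g)/a$. Then $|\mu|=|\tilde g|+a\psi(u)$.

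Admissibility and Lemma D.1 give $mLh^\beta\le m\sqrt{2K/N_i}\le a/16$. Since $N_i\ge10KG^J$, we also have $q_k\ge N_iG^{-k}/(20K)$. By (1) and $\beta>1$,
$$|\mathbb ER_{jk}-\mu|\le\frac a{16}4^{-k},\qquad\operatorname{Var}R_{jk}\le\frac{20mKG^k}{N_i}\le\Big(\frac a{16}\Big)^2G^k. \tag{5}$$
In particular, $\|R_{jk}-\mu\|_2\le aG^{k/2}/8$, where $\|\cdot\|_2$ denotes the root mean square.

**The pilot.** If $|u|>x\ge1$, then at least $2K$ of the $4K$ values that define the median are more than $ax$ away from $\mu$. Chebyshev's inequality and a union bound give
$$\mathbb P(|u|>x)\le2^{4K}(8x)^{-4K}=(4x)^{-4K}.$$
Integrating this tail yields
$$\mathbb E\big[|u|^{2K}\mathbf 1\{|u|>1\}\big]\le2\cdot256^{-K},\qquad\mathbb E(1+|u|)^{2K}\le2\cdot4^K,\qquad\mathbb Eu^2\le2. \tag{6}$$

**Bias.** Condition on $\tilde g$. The rows $(D_{jk})_k$ for $j=1,\dots,K$ are then independent. Put $\delta_{jk}=\mathbb E[D_{jk}\mid\tilde g]$ for $k\le J$, and $\delta_{j,J+1}=(\mu-\mathbb ER_{jJ})/a$. Each row telescopes, so $\sum_{k=0}^{J+1}\delta_{jk}=u$.

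By (5), $|\delta_{j0}|\le|u|+\frac1{16}$, and $|\delta_{jk}|\le\frac5{16}4^{-k}$ for $k\ge1$. Hence $\sum_k2^k|\delta_{jk}|\le1+|u|$.

Expand $u^s=\prod_{j\le s}\sum_k\delta_{jk}$. The terms with $k_1+\dots+k_s\le J$ sum to $\mathbb E[U_s\mid\tilde g]$. Therefore
$$\big|\mathbb E[U_s\mid\tilde g]-u^s\big|\le\sum_{k_1+\dots+k_s>J}\ \prod_{j\le s}|\delta_{jk_j}|\le2^{-J}\prod_{j\le s}\sum_k2^k|\delta_{jk}|\le16^{-K}(1+|u|)^K .$$
By Lemma D.3 and (6),
$$\Big|\mathbb E\Big[\sum_s\alpha_sU_s-\Pi(u)\Big]\Big|\le6\cdot3^K\cdot16^{-K}\cdot2\cdot2^K=12\Big(\frac38\Big)^K\le\frac{4.5}K .$$

For $|u|>1$, we have $|\Pi(u)-\psi(u)|\le7\cdot3^K|u|^K$. Using Lemma D.3 and (6) again,
$$\mathbb E|\Pi(u)-\psi(u)|\le\frac2K+14\Big(\frac3{256}\Big)^K\le\frac{2.5}K .$$
Adding the last two bounds and multiplying by $a$ proves the first claim.

**Noise.** Conditionally on $\tilde g$, we have $\|D_{j0}\|_2\le|u|+1/8$, and $\|D_{jk}\|_2\le G^{k/2}/4$ for $k\ge1$. The triangle inequality and the independence of the rows give, still conditionally,
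$$\|U_s\|_2\le\sum_{k_1+\dots+k_s\le J}\ \prod_{j\le s}\|D_{jk_j}\|_2\le(4G)^{J/2}\prod_{j\le s}\sum_k(4G)^{-k/2}\|D_{jk}\|_2\le(4G)^{2K}(1+|u|)^K .$$
Apply Lemma D.3, remove the conditioning using (6), and note that $\big||\tilde g|-|\mu|\big|\le a|u|$. We obtain
$$\big\|T_i-|\mu|\big\|_2\le\sqrt2\,a+6\sqrt2\,a\,(96G^2)^K\le10aG^{4K},$$
where the last step uses $G\ge16$. $\square$

### D.3 Proof of Proposition 6.3

There are at most $2B$ blocks. By Lemma D.1 and the Cauchy–Schwarz inequality, $\sum_iN_i^{-1/2}\le4\sqrt{mBn}$. The indices covered by Lemma 6.2 therefore contribute a bias of at most
$$\frac7{nK}\cdot80m\sqrt K\cdot4\sqrt{mBn}=2240\,m^{3/2}\sqrt{\frac B{nK}} .$$
By Lemma D.1, at most $2B\cdot2m\cdot10KG^J$ other indices remain. Each contributes at most $1/n$.

Each $T_i$ uses observations from its own block only, so different blocks are independent. Hence
$$\operatorname{Var}\hat F_h\le\frac1{n^2}\sum_{\mathcal A}\Big(10G^J\sum_{i\in\mathcal A}a_i\Big)^2\le\frac{(800mG^J)^2K}{n^2}\sum_{\mathcal A}8m|\mathcal A|\le\frac{2400^2m^3G^{2J}K}n .\qquad\square$$

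### D.4 Proof of Theorem 6.5

A bandwidth is admissible exactly when it is at most $h_\circ=(K/(L^2n))^{1/(2\beta+d)}$. Let $t^*$ be the smallest $t$ with $2^{-t}\le h_\circ$. For large $n$, we have $1\le t^*\le\bar t$ and $2^{-t^*}>h_\circ/2$. Thus $\lambda_{t^*}=O(Lh_\circ^\beta/K)=O(\rho_n)$, with a constant that depends only on $d$ and $\bar\beta$.

For $t\le\bar t$ and $B=2^{td}$, we have $\sqrt{n/B}\ge n^{1/(2d+4)}\ge n^{2\varepsilon}$, while $G^J\le n^\varepsilon$. For large $n$, the second bias term in Proposition 6.3 is therefore at most $\sqrt{B/(nK)}$. It follows that
$$|\hat F_{2^{-t}}-F|\le\lambda_t+\zeta\quad\text{for }t^*\le t\le\bar t,\qquad\text{where }\zeta=\max_{t^*\le t\le\bar t}\big|\hat F_{2^{-t}}-\mathbb E\hat F_{2^{-t}}\big| .$$
The variance bound gives $\mathbb E\zeta=O(n^{\varepsilon-1/2}\log^{3/2}n)$. This is $o(\rho_n)$, because $\frac12-\frac\beta{2\beta+d}\ge2\varepsilon$.

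We claim that $|\theta_t-F|\le\lambda_t+\zeta$ for $t^*\le t\le\bar t$, and argue by downward induction. The claim is immediate if $\theta_t=\hat F_{2^{-t}}$, which includes the case $t=\bar t$. Otherwise, by symmetry, suppose that $\theta_t=\theta_{t+1}+\lambda_{t+1}<\hat F_{2^{-t}}$. Then $\theta_t\le F+\lambda_t+\zeta$, and the induction hypothesis gives $\theta_t\ge F-\zeta$. This proves the claim.

The remaining steps move the estimate by at most $\sum_{t\le t^*}\lambda_t\le4\lambda_{t^*}$. Hence
$$\mathbb E|\hat F-F|\le5\lambda_{t^*}+\mathbb E\zeta\le C\rho_n .$$

To estimate the ECE, condition on the predictions and apply $\hat F$ to $Z_i=Y_{i\ell}-V_{i\ell}$ for each class $\ell$. Report half the sum of the results. The target $\frac1n\sum_i|r_\ell(V_i)|$ is within $n^{-1/2}=o(\rho_n)$ of $\mathbb E|r_\ell(V)|$ in expectation, so the risk is $O(\rho_n)$. Theorem 4.3 gives the matching lower bound. $\square$

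### D.5 Proof of Corollary 6.6

**Bayes error.** It equals $\frac12-\mathbb E|\eta(X)-\frac12|$, so Theorem 6.5 applies with $Z_i=Y_i-\frac12$. For the lower bound, repeat Appendix B with $\eta=\frac12+g_\omega$. The only change is that $\xi_i=2A\varphi((X_i-x_Q)/h)(2Y_i-1)$, whose second moment is at most $4A^2\le6dA^2$.

**White noise.** The increments $Z_i=n\big(X(i/n)-X((i-1)/n)\big)$ are independent and have variance $1$. Their means are $\bar g(\frac{i-1}{n-1})$, where
$$\bar g(x)=\int_0^1g\Big(\frac{(n-1)x+s}n\Big)\,ds .$$
This function is an average of compositions of $g$ with affine contractions, so $\bar g\in\Sigma_1(\beta,L)$. Since $g$ is Lipschitz, the corresponding $F$ is within $O(1/n)$ of $\int_0^1|g|$. Theorem 6.5 gives the upper bound.

For the lower bound, use the functions $g_\omega$ and the priors of Appendix B with $d=1$. Here $\int_0^1|g_\omega|$ is one quarter of the ECE computed there. The sufficient statistics of the intervals $Q$ are independent $N(\omega_Q\sqrt{\tau'},1)$ variables, where $\tau'=nA^2h\int\varphi^2\le\tau$. Expanding their likelihood ratios in Hermite polynomials gives
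$$\mathbb E(H_Q^1-H_Q^0)^2\le4\sum_{s>k}\frac{\tau^s}{s!}.$$
This is the bound in (3), and the rest of the argument is unchanged. $\square$
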